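# Best Possible Majorant Functions and Exact Convergence Radii for Generalized Three-Step and Multi-Step Methods under a Center Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study methods for nonlinear equations in real Banach spaces whose coefficients are built from averages of first derivatives and their inverses, and which are exact on affine equations. Under a center continuity condition at the solution, one recursion of linear programs majorizes all such methods. For three-step methods it gives the smallest majorant functions that are valid in every Banach space. For any number of steps it gives the exact worst-case error of every iterate over the class of spaces with the median property, which contains $\mathbb R^d$ with the max-norm, $C(K)$ and $L^1$. If the modulus of continuity satisfies a power-type condition, as in the Lipschitz and Hölder cases, it also gives the exact radius of convergence over that class. In the center-Lipschitz case, three quarters of this radius is valid in every Banach space. For the Sharma–Guha method, with a normalized derivative that is $L$-Lipschitz on a ball of radius $1.36/L$, the radius of Argyros, Argyros, Regmi and George is raised from less than $0.254/L$ to more than $0.4279/L$. No radius above $4/(9L)$ is possible.

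**Keywords:** multi-step method; Banach space; local convergence; majorant function; optimal radius

## 1. Introduction

Let $X$ be a real Banach space, $\Omega\subset X$ an open set and $F:\Omega\to X$ a Fréchet differentiable operator. We are concerned with approximating a solution $x_*$ of
$$F(x)=0. \tag{1}$$

Argyros, Argyros, Regmi and George [1] gave a common local analysis of three-step methods for (1). Their Theorem 1 assumes that the errors of the substeps are controlled by majorant functions $h_1,h_2,h_3$. It yields convergence on the ball where all three are smaller than one. The authors name the difficulty of computing these functions as the weak point of their approach. It also remains to decide how small the functions can be, and how large the true radius is.

We answer these questions, under a center condition, for methods of the form
$$u_0=x_n,\qquad u_k=u_0-\sum_{j<k}Q_{kj}F(u_j)\quad(k=1,\dots,m),\qquad x_{n+1}=u_m. \tag{2}$$
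Each $Q_{kj}$ is a fixed real linear combination of products $P_1^{-1}P_2P_3^{-1}\cdots P_{2l+1}^{-1}$, $l\ge0$. Each factor is an *average*
$$P=\sum_{i<k}c_iF'(u_i),\qquad \sum_i c_i=1,$$
with fixed real weights of any sign. We assume throughout that one iteration solves every affine equation.

The points $u_k$ are called *nodes*. We number them consecutively through all iterations, so that $x_n=u_{nm}$. A node $u_j$ is *active* if $F(u_j)$ occurs in the formulas. The method is *three-step* if at most three of $u_0,\dots,u_{m-1}$ are active; there may be any number of other nodes. This is method (3) of [1] with coefficients built from $F'$ as above. Besides Newton's method and the Traub- and Jarratt-type methods, it includes the following.

Quadrature methods [2,3]:
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\Big(\sum_i c_iF'\big(x_n+\theta_i(y_n-x_n)\big)\Big)^{-1}F(x_n). \tag{3}$$

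Sharma–Guha method [4] (see also [5]):
$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=y_n-5F'(x_n)^{-1}F(y_n),\\ x_{n+1}&=y_n-\tfrac15F'(x_n)^{-1}\big(9F(y_n)+F(z_n)\big).\end{aligned} \tag{4}$$

Sufficient radii for (4) appear in [6] and [1, Theorem 3], and later unified analyses include [7,8]. Optimal radii are classical for Newton's method [9,10]. Exact worst-case analysis by interpolation was developed for first-order optimization methods [11], and for Newton-type methods on functions of one variable [12].

The closest work in technique is that of Bravo and Cominetti [13], extended in [14]. They bound averaged iterations of nonexpansive and Lipschitz maps by nested optimal transport problems, and show the bounds to be tight with examples in the supremum norm. We borrow this plan, together with the norm of Arens and Eells [15]. Here the recursion must also handle noncommuting derivatives, their inverses, and a modulus that grows with the distance from $x_*$.

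The main results are as follows. Those on the optimality of radii in items 1–3 use condition (W) of Section 2.

1. For every three-step method (2), we construct the best majorant functions valid in all Banach spaces, and the largest ball on which the error always decreases (Theorem 1).
2. For every method (2), we find the exact worst-case errors and the exact radius of convergence over the spaces with the median property (Theorem 2).
3. This radius is exact over all Banach spaces when only $x_n$ is active. In the center-Lipschitz case it is exact up to the factor $3/4$ for every method (Theorem 3).
4. For method (4), under the two continuity conditions of [1, Theorem 3], we give explicit estimates that are attained in the Lipschitz case (Theorem 4).

Section 2 constructs the majorizing sequence, and Section 3 contains the convergence analysis. Special cases follow in Sections 4 and 5.

## 2. Majorizing Sequences for Method (2)

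Fix $R\in(0,\infty]$ and a function $w_0:[0,\infty)\to[0,\infty)$ that is continuous, nondecreasing and positive on $(0,\infty)$. Some statements also require:

**(W)** There is $p>0$ such that $w_0(\lambda s)\le\lambda^pw_0(s)$ for all $\lambda\in[0,1]$ and $s\ge0$.

This holds for $w_0(s)=L_0s^p$ and for every convex $w_0$ with $w_0(0)=0$. Under (W), $w_0$ increases strictly from $0$ to $\infty$, and we define $\rho_0$ by $w_0(\rho_0)=1$.

Put $W(s)=\int_0^sw_0$. A *triangle* is a triple $(a,b,c)$ of nonnegative numbers satisfying the three triangle inequalities. For a triangle, let $\mu=(a+b-c)/2\in[0,\min\{a,b\}]$ and
$$\Delta(a,b,c)=W(a)+W(b)-2W(\mu)=\int_\mu^aw_0+\int_\mu^bw_0 . \tag{5}$$
In a normed space, write $D(u,v)=\Delta(\|u\|,\|v\|,\|u-v\|)$.

**Lemma 1.** *(i) $\Delta$ is nondecreasing for the coordinatewise order on triangles. For $\lambda\in[0,1]$ we have $\Delta(\lambda a,\lambda b,\lambda c)\le\lambda\Delta(a,b,c)$. Under (W), the last factor can be replaced by $\lambda^{1+p}$.*

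*(ii) $D$ is a metric, $D(u,0)=W(\|u\|)$, and $D(u,v)\le w_0(\max\{\|u\|,\|v\|\})\|u-v\|$.*

**Proof.** The triangles form a convex set. On it the partial derivatives $w_0(a)-w_0(\mu)$, $w_0(b)-w_0(\mu)$ and $w_0(\mu)$ are nonnegative. The two intervals of integration in (5) have total length $c$. These facts and a change of variable give everything except the triangle inequality.

Let $\alpha,\beta,\gamma$ be the values of $\mu$ for the pairs $(u,z),(z,v),(u,v)$. We need $W(\alpha)-W(\gamma)\le W(\|z\|)-W(\beta)$. We have $\alpha,\beta\le\|z\|$ and $\alpha-\gamma\le\|z\|-\beta$. The inequality follows because $w_0$ is nonnegative and nondecreasing. □

Next, the method is run on symbols. Take vectors $e,\nu_0,\nu_1,\dots$ and noncommuting letters $\xi_0,\xi_1,\dots$. A *series* is a formal sum $\sum_\omega\omega v_\omega$ over words $\omega$ in these letters, including the empty word. Each $v_\omega$ is a linear combination of $e$ and the $\nu_j$, and letters act by left multiplication.

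In (2), replace $x_0$ by $e$, $u_j$ by $U_j$, $F(u_j)$ by $U_j+\nu_j$, and $F'(u_j)$ by $1+\xi_j$. Expand each $P^{-1}=(1+\sum c_i\xi_i)^{-1}$ as a geometric series. This defines series $U_0=e,U_1,U_2,\dots$ that depend only on the method. The series $U_k$ contains only symbols of index less than $k$, and it contains $\nu_j$ only for active nodes. The standing assumptions on the method are:

**(M1)** It is exact on affine equations; that is, $e$ does not occur in the coefficient of the empty word in $U_m$.

**(M2)** No node is listed twice; that is, $U_0,\dots,U_m$ are distinct.

Since $U_1\ne U_0$, the node $x_n$ is active, and $F'(x_n)$ is inverted in the formula for the next node.

Every iteration repeats the first. Hence $U_{nm+k}$ is obtained from $U_k$ by the substitution
$$\sigma_n:\quad e\mapsto U_{nm},\qquad \xi_j\mapsto\xi_{nm+j},\qquad \nu_j\mapsto\nu_{nm+j}.$$
In particular, each $U_k$ with $k\ge nm$ has the form
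$$\sum_\omega\omega v_\omega,\qquad \omega\text{ a word in }\{\xi_j\}_{j\ge nm},\quad v_\omega\in S_n:=\operatorname{span}\{U_{nm},\ \nu_j\ (j\ge nm)\}. \tag{6}$$
Elements of $S_n$ contain only letters of index less than $nm$. So different terms of (6) have no word in common.

**Lemma 2.** *The series $U_0,U_1,U_2,\dots$ are nonzero and pairwise distinct.*

**Proof.** Set $\xi_j=0$, $e=1$ and $\nu_j=-1$. By induction, every $U_k$ takes the value $1$. Thus $U_k\ne0$, and by (M2) none of $U_1,\dots,U_m$ is a multiple of $e$. The map $\sigma_n$ is injective by the observation after (6). So $U_{nm+1},\dots,U_{nm+m}$ are distinct. Each of them contains a symbol of index at least $nm$, so it differs from all of $U_0,\dots,U_{nm}$. □

**The recursion.** Fix $t>0$ and put $r_0=t$. Suppose that $r_j=\|U_j\|$ and $r_{ij}=\|U_i-U_j\|$ are known for $i,j<k$. Put $q_j=w_0(r_j)$ and $d_{ij}=\Delta(r_i,r_j,r_{ij})$. Define
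$$\Big|\alpha e+\sum_{j<k}\alpha_j\nu_j\Big|=|\alpha|t+\max\Big\{\sum_{j<k}\alpha_jf_j:\ |f_j|\le W(r_j),\ |f_i-f_j|\le d_{ij}\Big\}, \tag{7}$$
$$\Big\|\sum_\omega\omega v_\omega\Big\|=\sum_\omega q^\omega|v_\omega|, \tag{8}$$
where $q^\omega$ is the product of the $q_j$ over the letters of $\omega$. This determines $r_k=r_k(t)$ and the $r_{ik}$.

By Lemmas 1 and 2, the bounds in (7) are positive for $i\ne j$, so (7) is a norm. The constraints say that $f$ is $1$-Lipschitz for $D$ on $\{0,U_0,\dots,U_{k-1}\}$ and vanishes at $0$. McShane's theorem [16] states that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Therefore (7) depends only on the constraints among the indices with $\alpha_j\ne0$, and the norms of successive stages agree. For a series of the form (6), the norm is $\sum_\omega q^\omega\|v_\omega\|$.

At stage $k\ge1$ we apply two tests.

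**(T1)** Every average inverted in the formula for $u_k$ satisfies $\sum_i|c_i|q_i<1$.

**(T2)** $r_k<R$.

Test (T1) makes the geometric series converge, so $r_k$ is finite. We call $t$ *$k$-admissible* if $t<R$ and both tests hold at stages $1,\dots,k$.

**Lemma 3.** *Let $t$ be $k$-admissible and $0<\lambda\le1$. Then $\lambda t$ is $k$-admissible, and $r_j(\lambda t)\le\lambda r_j(t)$ for $j\le k$. Under (W), all small $t>0$ are $k$-admissible, and*
$$r_{nm}(\lambda t)\le\lambda^{(1+p)^n}r_{nm}(t)\qquad(nm\le k). \tag{9}$$

**Proof.** Pass from $t$ to $\lambda t$. Suppose that the earlier $r_j,r_{ij}$ are multiplied by at most $\lambda$. Then no $q_j$ increases, and by Lemma 1 the bounds in (7) are multiplied by at most $\lambda$. So the same is true of every norm (8). Induction gives the first assertion. Under (W), the $q_j$ tend to zero with $t$, and another induction shows that small $t$ pass the tests.

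For (9), use only the symbols of index less than $nm$, and put $\lambda_l=\lambda^{(1+p)^l}$. We claim that norms on $S_l$ are multiplied by at most $\lambda_l$, for $l=0,\dots,n$. This has been shown for $l=0$.

Assume the claim for some $l<n$. By (6), the numbers $r_j,r_{ij}$ with $i,j\ge lm$ are multiplied by at most $\lambda_l$. Hence these $q_j$ are multiplied by at most $\lambda_l^p$, and these $W(r_j),d_{ij}$ by at most $\lambda_l^{1+p}$.

Write an element of $S_{l+1}$ in the form (6) with $l$ in place of $n$. By (M1), its coefficient at the empty word is a combination of the $\nu_j$ with $j\ge lm$. That term is multiplied by at most $\lambda_l^{1+p}$. Every other term gains $\lambda_l$ from $v_\omega$ and at least one factor $\lambda_l^p$ from $q^\omega$. This proves the claim for $l+1$. Finally, $U_{nm}\in S_n$. □

## 3. Convergence Analysis of Method (2)

Let $B(x,r)$ denote an open ball. The conditions on $F$ are:

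**(C1)** $F(x_*)=0$, $F'(x_*)$ has a bounded inverse, and $B(x_*,R)\subset\Omega$.

**(C2)** $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w_0(\|x-x_*\|)$ for all $x\in B(x_*,R)$.

The method *breaks down* if a node lies outside $B(x_*,R)$, or if an average that has to be inverted is not invertible. A *test problem* is a $C^\infty$ map $F:\mathbb R^d\to\mathbb R^d$, for some $d$, that satisfies (C1) and (C2) in the max-norm with $x_*=0$.

Method (2) is unchanged when $F$ is replaced by $F'(x_*)^{-1}F$. In the proofs we therefore take
$$x_*=0,\qquad F=I+N,\qquad N(0)=0,\qquad \|N'(u)\|\le w_0(\|u\|).$$

Given $u,v\in X$ and a triangle $(a,b,c)$, consider points $\zeta$ with
$$\|\zeta\|\le\mu,\qquad\|u-\zeta\|\le a-\mu,\qquad\|v-\zeta\|\le b-\mu. \tag{10}$$
The space $X$ has the *median property* if such a point always exists for $(a,b,c)=(\|u\|,\|v\|,\|u-v\|)$. This is a form of the 3.2 intersection property [17]. In $L^1$ and in weighted $\ell^1$ spaces, take the pointwise median of $0,u,v$. In $C(K)$, $L^\infty$ and $\mathbb R^d$ with the max-norm, take $\zeta=\max\{-\mu,\ u-a+\mu,\ v-b+\mu\}$.

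**Proposition 1.** *Suppose that (C1) and (C2) hold, that $t$ is $k$-admissible, and that $\|x_0-x_*\|\le t$. Suppose also one of the following:*

*(a) $\|N(u)-N(v)\|\le D(u,v)$ for all $u,v\in B(0,R)$;*

*(b) $X$ has the median property;*

*(c) the method is three-step and $k\le m$.*

*Then $u_0,\dots,u_k$ are produced without breakdown, and $\|u_j-x_*\|\le r_j(t)$ for $j\le k$.*

**Proof.** The mean value inequality gives $\|N(u)\|\le W(\|u\|)$. If (10) holds and $a,b<R$, it also gives
$$\|N(\zeta)\|\le W(\mu),\quad\|N(u)-N(\zeta)\|\le W(a)-W(\mu),\quad\|N(v)-N(\zeta)\|\le W(b)-W(\mu). \tag{11}$$
Then $\|N(u)-N(v)\|\le\Delta(a,b,c)$. In particular, (b) implies (a).

We use induction on the stage $s\le k$. Suppose that $u_0,\dots,u_{s-1}$ exist, with $\|u_j\|\le r_j$ and $\|u_i-u_j\|\le r_{ij}$. Let $\pi$ substitute $x_0$ for $e$, $N(u_j)$ for $\nu_j$, and $N'(u_j)$ for $\xi_j$. Suppose also that $u_j=\pi U_j$ for $j<s$. We have $\|N'(u_j)\|\le q_j$ and $\|N(u_j)\|\le W(r_j)$. It suffices to prove
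$$\|N(u_i)-N(u_j)\|\le d_{ij}\quad\text{for active } i,j<s. \tag{12}$$

Indeed, for any functional $f$ of norm at most one, the numbers $f(N(u_j))$ are then feasible in (7). By the Hahn–Banach theorem, $\pi$ has norm at most one on the series that involve only active $\nu_j$. By (T1), the averages to be inverted have convergent Neumann series. Hence $u_s=\pi U_s$, $\|u_s\|\le r_s<R$ and $\|u_i-u_s\|\le r_{is}$.

In case (a), Lemma 1(i) gives (12).

In case (c), let the active indices be among $0<i<l$. The series $U_0,U_i$ involve only the vectors $e,\nu_0$, and on such series (8) is a weighted $\ell^1$ norm. Let $\zeta$ be the image under $\pi$ of the coordinatewise median of $0,U_0,U_i$. It satisfies (10) for $u_0,u_i$ and the triangle $(r_0,r_i,r_{0i})$. This proves (12) for the pair $(0,i)$.

Let $\mu$ belong to this triangle. Give $\mathbb R^4$ the $\ell^1$ seminorm with weights
$$t,\qquad W(\mu),\qquad W(r_0)-W(\mu),\qquad W(r_i)-W(\mu).$$
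Put $J(\alpha e+\beta\nu_0+\gamma\nu_i)=(\alpha,\beta+\gamma,\beta,\gamma)$. Let $\pi'$ send the four unit vectors to
$$x_0,\qquad N(\zeta),\qquad N(u_0)-N(\zeta),\qquad N(u_i)-N(\zeta).$$
Then $\pi=\pi'J$, and $\pi'$ has norm at most one by (11). So does $J$, because
$$f_0=s_0W(\mu)+s_1\big(W(r_0)-W(\mu)\big),\qquad f_i=s_0W(\mu)+s_2\big(W(r_i)-W(\mu)\big)$$
are feasible in (7) for all signs $s_0,s_1,s_2$.

Extend $J$ and $\pi'$ word by word. The series $JU_0,JU_i,JU_l$ lie in a weighted $\ell^1$ space. Take coordinatewise medians there and apply $\pi'$. This gives (10) for the pairs $(u_0,u_l)$ and $(u_i,u_l)$, with triangles no larger than $(r_0,r_l,r_{0l})$ and $(r_i,r_l,r_{il})$. By (11) and Lemma 1(i), (12) holds for these pairs too. □

The converse rests on an interpolation lemma.

**Lemma 4.** *Give $\mathbb R^d$ the max-norm and let $0<\theta<1$. Let finitely many distinct nonzero points $u_j$, vectors $n_j$ and matrices $E_j$ satisfy*
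$$\|n_j\|\le\theta W(\|u_j\|),\qquad\|n_i-n_j\|\le\theta D(u_i,u_j),\qquad\|E_j\|\le\theta w_0(\|u_j\|).$$
*Then there is a test problem $F=I+N$ with $N(u_j)=n_j$ and $N'(u_j)=E_j$ for all $j$.*

**Proof.** Fix $\theta_1\in(\theta,1)$. Assign the value $n_j$ on a small ball around $u_j$. Assign the value $0$ on a small ball around $0$ and outside a large ball. The metric $D$ is continuous, and $D(u,v)\ge W(\|u\|)-W(\|v\|)$. So for suitable radii this assignment is $\theta_1$-Lipschitz for $D$. Extend each coordinate to $\mathbb R^d$ by McShane's theorem.

Convolve the extension with a smooth probability density supported in $B(0,\delta)$. By Lemma 1(ii), the resulting map $N_1$ satisfies $\|N_1'(u)\|\le\theta_1w_0(\|u\|+\delta)$. For small $\delta$, it equals $n_j$ near $u_j$ and vanishes outside a fixed compact set that does not contain $0$. On that set $w_0(\|u\|)$ is positive and uniformly continuous. Hence $\|N_1'(u)\|\le w_0(\|u\|)$ everywhere when $\delta$ is small.

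For $\varepsilon>0$, choose a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $s|\eta'(s)|\le\varepsilon$. A slowly varying function of $\ln s$ has these properties. With $|\cdot|_2$ the Euclidean norm, put
$$N(u)=N_1(u)+\sum_j\eta(|u-u_j|_2)\,E_j(u-u_j).$$
For small $\varepsilon$, the added terms have disjoint supports, on each of which $N_1$ is constant. On the $j$th support,
$$\|N'(u)\|\le(1+\varepsilon\sqrt d)\,\theta\,w_0(\|u_j\|)\le w_0(\|u\|).$$
The map $N$ has the required values and derivatives. □

**Proposition 2.** *(i) Let $t$ be $k$-admissible and $\varepsilon>0$. There is a test problem with $\|x_0\|=t$ and $\|u_j\|\ge r_j(t)-\varepsilon$ for all $j\le k$.*

*(ii) Suppose (W). Let $t_1>0$ fail to be $k$-admissible, and let $t>t_1$. There is a test problem with $\|x_0\|=t$ for which the method breaks down at or before $u_k$.*

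**Proof.** *Truncation.* Fix $\theta\in(0,1)$. Delete all words of length greater than $K$, with $K$ so large that the truncated series $\tilde U_0,\dots,\tilde U_k$ are distinct and nonzero. Run the recursion on them with $\theta w_0$ in place of $w_0$, and mark the resulting numbers by a tilde. All sums are now finite, so the recursion can be continued even if a test fails. The first argument in the proof of Lemma 3 gives $\tilde r_j(\lambda t)\le\lambda\tilde r_j(t)$.

As long as the original recursion passes (T1), Lemma 1(i) and induction give $\tilde r_j\le r_j$ and $\tilde r_{ij}\le r_{ij}$. Moreover,
$$\tilde r_j\to r_j,\qquad\tilde r_{ij}\to r_{ij}\qquad(K\to\infty,\ \theta\to1). \tag{13}$$
To see this, assume (13) at the earlier stages. Then the weights $\tilde q_j$ and the positive bounds in (7) converge to their original values. So each term of (8) converges, and dominated convergence applies.

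*Realization.* The truncated series in the symbols of index at most $k$ form a finite-dimensional space $\mathcal V$ whose unit ball is a polytope. The functionals of its facets embed $\mathcal V$ isometrically in some $\mathbb R^d$ with the max-norm. Multiplication by $\xi_j$, followed by truncation, has norm at most $\tilde q_j=\theta w_0(\tilde r_j)$ on $\mathcal V$. Applying the Hahn–Banach theorem to each coordinate extends it to a matrix $E_j$ with the same bound.

By (7), the data $\tilde U_j,\nu_j,E_j$ satisfy the hypotheses of Lemma 4. We obtain a test problem with
$$F(\tilde U_j)=\tilde U_j+\nu_j,\qquad F'(\tilde U_j)=I+E_j .$$
Start from $x_0=e$, which has norm $t$. As long as the truncated recursion passes (T1), the inverses in (2) are Neumann series that leave $\mathcal V$ invariant. The nodes are therefore the points $\tilde U_j$. Together with (13), this proves (i).

*Breakdown.* We may assume $t<R$. Consider the first test failed by $t_1$. We have $\tilde r_j(t)\ge(t/t_1)\tilde r_j(t_1)$, and $w_0$ is strictly increasing. By (13) at $t_1$, the truncated recursion at $t$ fails the same test when $K$ is large and $\theta$ is close to $1$.

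Consider the first test that this truncated recursion fails. If it is (T2), the corresponding node of the realization lies outside $B(0,R)$. If it is (T1), some average that must be inverted has $\kappa=\sum|c_i|\tilde q_i\ge1$. Before applying Lemma 4, add one more coordinate. Give $\tilde U_j$ and $\nu_j$ the value zero in it, and let $E_i$ act on it by $-\operatorname{sgn}(c_i)\tilde q_i/\kappa$. The norm bounds and the earlier nodes are unchanged. The average in question now annihilates the new coordinate vector. □

For $m$-admissible $t$, define
$$h_k(t)=\frac{r_k(t)}t\quad(k=1,\dots,m),\qquad\rho=\sup\{t:\ t\text{ is $m$-admissible and }h_m(t)<1\}, \tag{14}$$
with $\sup\emptyset=0$. The functions $h_k$ are nondecreasing by Lemma 3. Here and below, an iteration that reaches $x_*$ stays there, and the estimates are then trivial.

**Theorem 1.** *Let (2) be a three-step method satisfying (M1) and (M2).*

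*(i) Let $X$ be any real Banach space, let (C1) and (C2) hold, and let $x_0\in B(x_*,\rho)$. Then the method does not break down, $x_n\to x_*$, and*
$$\|u_{nm+k}-x_*\|\le h_k(\|x_n-x_*\|)\,\|x_n-x_*\|\qquad(n\ge0,\ 1\le k\le m). \tag{15}$$

*(ii) For every $m$-admissible $t$, the number $h_k(t)$ is the supremum of $\|u_k\|/t$ over all test problems with $\|x_0\|=t$. Thus no $h_k$ can be lowered at any point.*

*(iii) Under (W), we have $\rho>0$. For every $t>\rho$ there is a test problem with $\|x_0\|\le t$ for which the first iteration breaks down or $\|x_1\|>\|x_0\|$.*

**Proof.** Put $\kappa=h_m(\|x_0-x_*\|)<1$. Proposition 1(c) gives (15) for $n=0$, and $\|x_1-x_*\|\le\kappa\|x_0-x_*\|$. Since $h_m$ is nondecreasing, the argument can be repeated, and $\|x_n-x_*\|\le\kappa^n\|x_0-x_*\|$. This proves (i). Assertion (ii) follows from Propositions 1 and 2(i).

Under (W), Lemma 3 gives $h_m(t)=O(t^p)$ as $t\to0$, so $\rho>0$. Choose $\rho<t_1<t_2<t$. If $t_2$ is not $m$-admissible, apply Proposition 2(ii). Otherwise $r_m(t_1)\ge t_1$, and (9) gives $r_m(t_2)\ge(t_2/t_1)^{1+p}t_1>t_2$. Then apply Proposition 2(i). □

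**Remark 1.** For these methods, Theorem 1 derives the bounds that [1, Theorem 1] assumes. It also removes the requirement that the intermediate points be closer to $x_*$ than $x_n$ is. Under (W), part (iii) shows that no choice of functions in [1, Theorem 1], valid for all operators satisfying (C1) and (C2), gives a radius larger than $\rho$.

A method may converge even though its error does not decrease at each iteration. To allow for this, define
$$\tau_n=\sup\{t:\ t\text{ is $(nm+1)$-admissible}\},\qquad\rho_*=\inf_n\tau_n. \tag{16}$$

**Theorem 2.** *Let (2) be a method with any number of steps, satisfying (M1) and (M2). Suppose (W).*

*(i) Let $X$ have the median property, let (C1) and (C2) hold, and let $0<t=\|x_0-x_*\|<\rho_*$. Then the method does not break down, and*
$$\|x_n-x_*\|\le r_{nm}(t)\le\rho_0\,(t/\rho_*)^{(1+p)^n}\qquad(n\ge0).$$
*For each $n$, the number $r_{nm}(t)$ is the supremum of $\|x_n\|$ over all test problems with $\|x_0\|=t$.*

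*(ii) For every $t>\rho_*$ there is a test problem with $\|x_0\|=t$ for which the method breaks down. Hence $\rho_*$ is the exact radius of convergence over the class of spaces with the median property.*

*(iii) For every $n\ge1$,*
$$0<\tau_n\,(\tau_n/\rho_0)^{1/((1+p)^n-1)}\le\rho_*\le\tau_n .$$

**Proof.** Write $\kappa=(1+p)^n$. If $t'$ is $(nm+1)$-admissible, test (T1) for the inverse of $F'(x_n)$ gives $r_{nm}(t')<\rho_0$. Apply (9) with $\lambda=t/t'$ and let $t'$ increase to $\tau_n$. We obtain
$$r_{nm}(t)\le\rho_0\,(t/\tau_n)^{\kappa}\qquad(0<t<\tau_n). \tag{17}$$
Every $t<\rho_*$ is $k$-admissible for all $k$. So (i) follows from (17), Proposition 1(b) and Proposition 2(i).

If $t>\rho_*$, a number $t_1\in(\rho_*,t)$ fails to be $k$-admissible for some $k$. Proposition 2(ii) then gives (ii).

For (iii), Lemma 3 and the first test give $0<\tau_n\le\rho_0$. Let $0<t<\tau_n(\tau_n/\rho_0)^{1/(\kappa-1)}$. By (17), $r_{nm}(t)<t$. By Proposition 1, in every test problem $n$ iterations map the closed ball of radius $t$ into itself without breakdown. Thus no breakdown ever occurs from this ball, and (ii) gives $t\le\rho_*$. □

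**Remark 2.** By part (iii), the first $nm+1$ stages of the recursion determine $\rho_*$ with relative error $O((1+p)^{-n})$.

## 4. Special Cases I

In two situations the median property can be dispensed with.

**Theorem 3.** *Suppose (M1), (M2) and (W).*

*(i) If $x_n$ is the only active node of each iteration, then $\rho_*=\rho$. This number is the exact radius of convergence under (C1) and (C2) over all real Banach spaces.*

*(ii) Let $w_0(t)=L_0t$, and let (C1) and (C2) hold in any real Banach space. Then method (2) converges from every $x_0\in B(x_*,\frac34\rho_*)$. So the exact radius over all real Banach spaces lies in $[\frac34\rho_*,\rho_*]$.*

**Proof.** (i) Theorems 1(i) and 2(ii) give $\rho\le\rho_*$. Let $t<\rho_*$. We show by induction that
$$\|U_{im}-U_{jm}\|=r_{im}+r_{jm}\qquad(i\ne j).$$
Assume this for $i,j\le n$. Then the constraints on differences in (7) are redundant for $\nu_0,\nu_m,\dots,\nu_{nm}$. So (8) is a weighted $\ell^1$ norm on the series involving these vectors and $e$. By (M1), every term of $U_{(n+1)m}$ contains a symbol of index at least $nm$. Its support is thus disjoint from those of $U_0,\dots,U_{nm}$, which completes the induction.

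It follows that
$$\|\alpha U_{nm}+\beta\nu_{nm}\|=|\alpha|r_{nm}+|\beta|W(r_{nm}).$$
By (6), the stages of iteration $n$ therefore repeat those of the first iteration, with $r_{nm}(t)$ in place of $t$. In particular, $r_{nm}(t)$ is $m$-admissible and $r_{(n+1)m}(t)=r_m(r_{nm}(t))$. If $t>\rho$, this gives $r_{nm}(t)\ge t$ for all $n$, contrary to Theorem 2(i). Hence $\rho=\rho_*$, and Theorems 1(i) and 2(ii) show that this radius is exact.

(ii) Put $a=\|u\|$, $b=\|v\|$ and $c=\|u-v\|$. Join $u$ to $v$ either through $0$ or by a segment. This gives
$$\|N(u)-N(v)\|\le\tfrac12L_0\min\{a^2+b^2,\ (a+b)c\}.$$
On the other hand,
$$\Delta(a,b,c)/L_0=\tfrac12(a^2+b^2)-\mu^2\ \ge\ \tfrac12(a+b)c-\tfrac14c^2 .$$
If $c\ge(a+b)/2$, then $\mu^2\le(a^2+b^2)/8$. Otherwise $c^2/4\le(a+b)c/8$. In both cases $\|N(u)-N(v)\|\le\frac43D(u,v)$.

So condition (a) of Proposition 1 holds with $\frac43L_0$ and $\frac34R$ in place of $L_0$ and $R$. The proof of Theorem 2(i) applies with these data. Their recursion is the original one with all lengths multiplied by $\frac34$, so their radius is $\frac34\rho_*$. □

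**Example 1.** Consider method (3) with distinct $\theta_i\in[0,1]$, not all zero, and $R=\infty$. The series of $y_0$ is $-\nu_0-\sum_{k\ge1}(-\xi_0)^k(e+\nu_0)$. Its norm is
$$r_1=\frac{w_0(t)t+W(t)}{1-w_0(t)}.$$
The quadrature nodes have norms $(1-\theta_i)t+\theta_ir_1$. Hence
$$r_m=\frac{st+W(t)}{1-s},\qquad\text{where } s=\sum_i|c_i|\,w_0\big((1-\theta_i)t+\theta_ir_1\big).$$
Take $w_0(t)=L_0t$ and solve $r_m=t$. By Theorem 3(i), the exact radius over all Banach spaces is:

- $2/(5L_0)$ for the Noor–Waseem method [3], with $c=(\frac34,\frac14)$ and $\theta=(\frac13,1)$;
- $(\sqrt{409}-19)/(4L_0)\approx0.3059/L_0$ for the Cordero–Torregrosa method [2], with $c=(\frac23,-\frac13,\frac23)$ and $\theta=(\frac14,\frac12,\frac34)$.

## 5. Special Cases II

Theorem 3 of [1] treats method (4) under one further condition, with $w$ continuous and nondecreasing:

**(C3)** $\|F'(x_*)^{-1}(F'(u)-F'(v))\|\le w(\|u-v\|)$ for all $u,v$ in the set $\{x\in B(x_*,R):w_0(\|x-x_*\|)<1\}$.

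We also allow $w\equiv\infty$, which imposes nothing. For $q=w_0(t)<1$, define
$$G=\int_0^t\min\{w(t-s),\,q+w_0(s)\}\,ds,\qquad Y=\frac G{1-q},\qquad Z=\frac{(4+q)Y+5W(Y)}{1-q},$$
$$H=\frac{q^2Y}{(1-q)^2}+\Big(\frac q{(1-q)^2}-\frac4{5(1-q)}+\frac85\Big)W(Y)+\frac{W(Z)}{5(1-q)},$$
and
$$\rho_S=\sup\{t<R:\ w_0(t)<1,\ Z(t)<R,\ H(t)<t\}.$$

**Theorem 4.** *(i) Let (C1)–(C3) hold in any real Banach space, and let $x_0\in B(x_*,\rho_S)$. Then method (4) does not break down and converges to $x_*$. With $t_n=\|x_n-x_*\|$,*
$$\|y_n-x_*\|\le Y(t_n),\qquad\|z_n-x_*\|\le Z(t_n),\qquad t_{n+1}\le H(t_n)\le t_n. \tag{18}$$

*(ii) Let $w_0(t)=L_0t$ and $w(t)=Lt$, with $L\ge L_0$. For each $t\in(0,1/L_0)$ there is an operator on a three-dimensional space, satisfying (C1)–(C3) on the whole space, for which $t_0=t$ and the three bounds $Y(t),Z(t),H(t)$ are attained. Hence $\rho_S$ is the largest radius within which the first iteration never breaks down and always reduces the error.*

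*(iii) If moreover $L=L_0$ and $R\ge1.36/L$, then $0.4279<L\rho_S<0.4280$. There is an operator satisfying (C1)–(C3) for which method (4) fails to converge from a point at distance $4/(9L)$.*

**Proof.** (i) Drop the index $n$. Put $T=-N'(x)$ and $g=N'(x)x-N(x)$, so that $F'(x)=I-T$ and $\|T\|\le q$. The mean value inequality for $\theta\mapsto\theta N'(x)x-N(\theta x)$ gives $\|g\|\le G$. Substituting $F=I+N$ in (4), we obtain
$$\begin{aligned}y&=\sum_{k\ge0}T^kg,\qquad z=-\sum_{k\ge0}(4+5k)T^kg-5\sum_{k\ge0}T^kN(y),\\ x_{n+1}&=\sum_{k\ge0}\binom k2T^kg+\sum_{k\ge0}\Big(k-\frac45\Big)T^kN(y)-\frac15\sum_{k\ge0}T^kN(z).\end{aligned} \tag{19}$$
Taking norms term by term, with $\|N(u)\|\le W(\|u\|)$, gives the bounds $Y,Z,H$. Here $Y\le Z<R$, and the coefficient of $W(Y)$ in $H$ is $\sum_k|k-\frac45|q^k$. The quotients $G/t$, $Y/t$, $Z/t$ and $H/t$ are nondecreasing. The induction in the proof of Theorem 1(i) completes the argument.

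(ii) Give $\mathbb R^3$ the norm $\|(s,a,b)\|=|s|+\max\{|a|,|b|\}$. Define $\chi$ by $\chi(0)=0$ and
$$\chi'(s)=\begin{cases}0,&s\le0,\\ \max\{L_0t-L(t-s),\,-L_0s\},&0\le s\le t,\\ L_0t,&s\ge t.\end{cases}$$
Then $\chi'$ is $L$-Lipschitz and $|\chi'(s)|\le L_0|s|$. Put
$$N(s,a,b)=\Big(0,\ \ \chi(s)-L_0sa+\tfrac12L_0a|a|,\ \ \chi(s)-L_0sa-\tfrac12L_0a^2\Big).$$
Each first partial derivative of each component is bounded by $L_0(|s|+|a|)$ and is $L$-Lipschitz for the norm $|s|+|a|$. None of the components depends on $b$. Hence (C2) and (C3) hold everywhere.

At $x_0=(t,0,0)$ we have $g=(0,G,G)$ and $T(0,a,b)=(0,qa,qa)$. By (19),
$$y_0=(0,Y,Y),\qquad N(y_0)=(0,W(Y),-W(Y)).$$
The second coordinate of $z_0$ is $-Z$, so $N(z_0)=(0,-W(Z),-W(Z))$. The third coordinate of $x_1$ is then $H$. Since $H\to\infty$ as $t\to1/L_0$, we have $\rho_S<1/L_0$. Taking $t$ slightly larger than $\rho_S$ proves the last assertion.

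(iii) By scaling, let $L=1$, so that $G=t^2/2$. Direct evaluation gives
$$H(0.4279)<0.4277,\qquad H(0.4280)>0.4283,\qquad Z(0.4280)<1.36.$$
This locates $\rho_S$.

For the counterexample, put $t=4/9$ and $\beta=1-1/\sqrt2$. Let $\bar y>0$ solve $(1-t)\bar y+\beta^2\bar y^2=t^2/2$. Then $0.172<\bar y<0.178$. So there is $c\in(0,1)$ with
$$\tfrac{16}{25}\bar y+\tfrac{288}{25}c\,\bar y^2=t .$$
Write $s_+=\max\{s,0\}$ and put
$$\varphi(s)=-\tfrac12s_+^2+(s-\beta\bar y)_+^2,\qquad\psi(s)=-\tfrac c2(-s)_+^2 .$$
On $\mathbb R^3$ with the $\ell^1$ norm, unit vectors $\mathbf e_k$ and indices modulo $3$, define
$$N(v)=\sum_k\big[(\varphi(v_k)-v_kv_{k+1})\,\mathbf e_{k+1}+\psi(v_k)\,\mathbf e_k\big].$$
The $k$th column of $N'(v)$ is $(\varphi'(v_k)-v_{k+1})\mathbf e_{k+1}+(\psi'(v_k)-v_{k-1})\mathbf e_k$. Since $|\varphi''|+|\psi''|\le1$ almost everywhere, $N'$ is $1$-Lipschitz. Also $N'(0)=0$.

At $x_0=t\mathbf e_1$ we have $F'(x_0)\mathbf e_2=\frac59\mathbf e_2$ and $g=(t^2/2-\beta^2\bar y^2)\mathbf e_2$. Thus $y_0=\bar y\mathbf e_2$. Because $\varphi(\bar y)=0$, we get $z_0=-8\bar y\mathbf e_2$, and then
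$$x_1=\big(\tfrac{16}{25}\bar y+\tfrac{288}{25}c\,\bar y^2\big)\mathbf e_2=t\mathbf e_2 .$$
By cyclic symmetry, the iterates run through $t\mathbf e_1,t\mathbf e_2,t\mathbf e_3$ forever, unless $z_0$ already lies outside $B(0,R)$. □

**Example 2.** Let $w_0(t)=w(t)=Lt$. The function $h_2$ of [1, Section 5] exceeds $1$ at $t=0.254/L$, so the radius obtained there is smaller than $0.254/L$. For $R\ge1.36/L$, Theorem 4 enlarges it by more than $68\%$. No theorem under the same conditions can add a further $4\%$.

If (C3) is dropped, then $G=\frac32L_0t^2$. For $R\ge1.32/L_0$ we still obtain $0.299<L_0\rho_S<0.300$.

For the constants $L_0=9$, $L=18$, $R=1$ of [1, Example 3], we obtain $\rho_S>0.04$. The value reported there is $0.0089$.

## 6. Conclusions

Under the center condition (C2), the majorant functions of the three-step methods (2) need not be assumed. They are given by (7), (8) and (14), hold in every real Banach space, and cannot be lowered. Under (W), the same recursion determines the exact radius of convergence of every method (2) over the spaces with the median property.

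Some questions remain open. We do not know whether $\rho_*$ is the exact radius over all Banach spaces when several nodes are active. Under the additional condition (C3), the exact radius of convergence of method (4) has been located only to within $4\%$, in the case covered by Theorem 4(iii). Methods with divided differences and semi-local convergence are not treated here.
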